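# A short proof of the (in)approximability theorem for the decision boundary of $A_n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Corlay, Boutros, Ciblat and Brunel (2019b) concerns the piecewise linear function that decodes one coordinate of the lattice $A_n$. It states that this function is nearly affine on one period, and that on many periods it separates deep ReLU networks from shallow ones. We give a short, self-contained proof based on a closed formula for the function. The proof enumerates no affine pieces, computes no simplex volumes, and uses only the standard ReLU activation. It also improves the error bound and the depth in the separation.

## 1. Introduction and Main Results

This note revisits the theorem in Section 3 of Corlay et al. (2019b), and can be read independently of that paper. The theorem is about a function $f$ of $n-1$ variables whose graph separates the Voronoi cells of two consecutive layers of $A_n$. For $n=2$, $f$ is the triangle wave of Telgarsky (2016). For larger $n$, it gives a depth separation that depends on the dimension and comes from a decoding problem. Appendix A discusses related work and the techniques that we borrow.

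The original proof, which is the only one we know, is polyhedral. It takes from Corlay et al. (2019a) an enumeration of the pieces of $f$ and a folding theorem. It then estimates volumes of truncated simplices, and assumes a multidimensional form of Telgarsky's crossing argument. Its deep network uses the discontinuous gate $u\mapsto u \bmod 1$ in addition to ReLUs.

We replace the polyhedral description by one formula. Up to an affine change of its values, $f$ is

$$\theta(x)=\min_{r\in x+A_{n-1}}\ \max_i r_i .$$

Beyond elementary probability, the only outside fact we need is the classical bound on the number of regions of a hyperplane arrangement.

### 1.1 Main Results

We prove the three assertions of the theorem for every $n\ge3$.

1. On one period, $n\theta$ is distributed as a sum of $n-1$ independent uniform variables. A variance computation then shows that a constant approximates the normalized $f$ with error $O(n^{-1/2})$.
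2. The function $\theta$ vanishes at lattice points and is at least $1/2$ at the other half-lattice points. Comparing pairs of points with their midpoints gives an error of at least $2^{(n-1)M-3n}$ for shallow networks on $2^{(n-1)M}$ periods. The original exponent is $(n-1)M-n\log_2 n$.
3. The value $\theta(x)$ is the cost of a best path in a trellis. This gives a standard ReLU network of width $3(n-1)$ and depth $2M+O(n^2)$. The original depth is $3M+O(n^2)$.

We also record two corrections, which the proof does not use. The decoding error claimed in the corollary to the original theorem is too small (Corollary 4). The inapproximability assertion is false for $n=2$, so the range $n\ge3$ cannot be extended (Appendix C).

## 2. The lattice and the decision boundary function

### 2.1 Lattice, domains and networks

Let $d=n-1$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1=\sum_i e_i$. Put

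$$H=\Big\{x\in\mathbb R^n:\sum_i x_i=0\Big\},\qquad \Lambda=H\cap\mathbb Z^n=A_{n-1},\qquad \eta=\sqrt{1+1/n}.$$

We work in $\mathbb R\times H$, call the first coordinate the *height*, and identify $H$ with $\{0\}\times H$. The vectors

$$b_1=(\eta,\ e_1-\mathbf 1/n),\qquad b_j=(0,\ e_1-e_j)\quad(2\le j\le n)$$

have Gram matrix $J_n+I_n$, where $J_n$ is the all-one matrix. They are therefore the basis of $A_n$ used by Corlay et al., in the same orientation. The vectors $b_2,\dots,b_n$ form a basis of $\Lambda$, whose fundamental volume is $\sqrt n$.

Let $\mathcal P$ be the closed parallelotope spanned by $b_1,\dots,b_n$. Let $\mathcal D_\alpha$ be the projection to $H$ of the one spanned by $b_1,\alpha b_2,\dots,\alpha b_n$. Since $b_1$ projects to $\frac1n(b_2+\dots+b_n)$,

$$Q_\alpha\subset\mathcal D_\alpha\subset Q_{\alpha+1/n},\qquad\text{where } Q_\beta=\Big\{\sum_{j\ge2}u_jb_j:\ 0\le u_j\le\beta\Big\}.\tag{1}$$

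We also use the partial sums $p_k=x_1+\dots+x_k$. The coordinates $p_1,\dots,p_d$ identify $H$ with $\mathbb R^d$ and $\Lambda$ with $\mathbb Z^d$.

A ReLU network of depth $L$ and width $w$ has $L$ hidden layers of at most $w$ neurons each, the activation $\sigma(t)=\max(0,t)$, and an affine output. All constants in $O(\cdot)$ are absolute.

### 2.2 The decision boundary function

Half of the corners of $\mathcal P$ lie in the layer $\Lambda$, and the other half lie in $b_1+\Lambda$. Decoding the first coordinate of a point of $\mathcal P$ means deciding which half is closer. For $x\in\mathcal D_1$, the decision boundary $f(x)$ is the height $t$ at which $(t,x)$ is equidistant from the two halves. The function is extended to $H$ by $\Lambda$-periodicity.

Call a vector *balanced* if any two of its entries differ by at most $1$.

**Proposition 1.** *For $x\in H$, let $\theta(x)=\min_{r\in x+\Lambda}\max_i r_i$. The minimum is attained at a balanced vector, $0\le\theta<1$, and*

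$$f(x)=\frac{1-\theta(x)}{\eta}.\tag{2}$$

The proof is in Appendix B.1.

There is a greedy test for the inequality $\theta(x)\le\tau$. For each $j\ge2$, take the largest $r_j\le\tau$ congruent to $x_j$ modulo $1$. This is $r_j=\tau-\{\tau-x_j\}$, where braces denote the fractional part. These choices make $r_1=-\sum_{j\ge2}r_j$ as small as possible, and it remains to check that $r_1\le\tau$. Thus

$$\theta(x)\le\tau\iff\sum_{j=2}^n\{\tau-x_j\}\le n\tau.\tag{3}$$

## 3. (In)approximability results for $A_n$

From now on $\alpha=2^M$, where $M\ge1$ is an integer.

If the gate $u\bmod1$ on $[0,2]$ is allowed, as in the original proof, the greedy test already gives a deep network for $f$ on $\mathcal D_\alpha$. Compute the fractional parts of $x_2,\dots,x_n$ in $M+1$ layers. Sort them into $a_1\ge\dots\ge a_d$ with $\binom d2$ comparisons, and put $a_{d+1}=0$. For $0\le\tau<1$, the greedy choice subtracts $1$ from those $a_i$ that exceed $\tau$, so

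$$\theta(x)=\min_{0\le j\le d}\ \max\Big(a_{j+1},\ j-\sum_i a_i\Big).$$

A standard ReLU network is continuous and cannot compute fractional parts. The next proposition, proved in Appendix B.2, shows that they can be avoided.

**Proposition 2.** *For $n\ge3$ and $M\ge1$, a ReLU network of width $3(n-1)$ and depth $2M+O(n^2)$ computes $f$ exactly on $\mathcal D_\alpha$.*

**Theorem 3.** *Let $n\ge3$, and let $f$ be the decision boundary function of the basis of $A_n$ with Gram matrix $J_n+I_n$.*

1. *Scale the Gram matrix by $(n+1)^{-1/n}$, so that $\operatorname{Vol}(\mathcal P)=1$. Let $h$ be the constant function equal to half the height of $b_1$, which one linear neuron computes. Then*
$$\int_{\mathcal D_1}|f-h|\le\frac{1.3}{\sqrt{n+1}}\longrightarrow0\qquad(n\to\infty).$$

2. *Keep the unscaled basis. If $g$ is computed by a ReLU network of depth $L$ and width $w$ with $L\log_2w\le M-n$, then*
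$$\int_{\mathcal D_\alpha}|f-g|\ \ge\ 2^{(n-1)M-3n}\ \ge\ \tfrac1{20}\,2^{(n-1)M-n\log_2n}.$$
*On the other hand, width $3(n-1)$ and depth $3M+O(n^2)$ suffice to compute $f$ on $\mathcal D_\alpha$.*

**Sketch of proof.** 1. When $x$ is uniform on a period, the fractional parts in (3) are independent and uniform. Hence $\theta$ has variance less than $1/(12n)$.

2. The function $g$ is affine on each of at most $\alpha^d/2$ convex regions, and the domain contains at least $\alpha^d$ lattice points. List the lattice points of each region in lexicographic order. The midpoint of two consecutive ones is not a lattice point, so $f$ is far from affine on these three points. The same holds after a small shift of the lattice, and we integrate over the shift. The last assertion follows from Proposition 2.

The full proof is in Appendix B.3. ∎

The first argument gives the exact distribution of $f$, and hence the exact error of the linear decoder.

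**Corollary 4.** *Let $y$ be uniform on $\mathcal P$, and decode its first coordinate by comparing its height with half the height of $b_1$. The error probability is*

$$\frac1{n+1}\,\mathbb E\Big|U_1+\dots+U_d-\frac d2\Big|\ \sim\ \frac1{\sqrt{6\pi n}},$$

*where the $U_i$ are independent and uniform on $[0,1]$.*

This probability equals the integral of $|f-h|$ over one period in the normalization of Theorem 3.1 (see Appendix B.4). The order $n^{-1/2}$ is therefore exact for this $h$. In particular, the bound $2^n/n!$ in the original proof and its corollary fails for large $n$, although the limit stated in the original theorem is correct.

## Appendix A. Related results and borrowed techniques

Corlay et al. (2019a, 2019b, 2020) introduced and studied the decision boundary function. The sorting step in Section 3 is their folding, and the min-max expression after it is their folded function written in our coordinates. We do not treat their results on $D_n$ and $E_n$.

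The balanced vectors of $H$ form the Voronoi cell of $A_{n-1}$. This is classical (Conway and Sloane, 1999, Chapters 20 and 21), and we reprove it below.

Montúfar et al. (2014) and Telgarsky (2016) compute triangle waves by repeated folding. We count linear regions layer by layer, as in Raghu et al. (2017). Testing an affine piece at two points and their midpoint is a standard device for strictly convex targets; see Yarotsky (2017). Here the lattice supplies the triples.

Bolorkhuu and Gantumur (2026) store a number modulo $1$ on a polygonal loop and recover it through two complementary readouts. Gantumur (2026) uses products of such loops for general lattices, with constants that depend on the lattice. Our pair $(c_k,s_k)$ in Appendix B.2 is a loop of this kind. The trellis is what keeps the width linear in $n$.

Trellis decoding of lattices by the Viterbi algorithm is classical; see Forney (1988). Hertrich and Skutella (2020) run dynamic programs on ReLU networks, and Hanin (2017) uses extra neurons to hold running maxima.

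## Appendix B. Deferred proofs

### B.1 Proof of Proposition 1: the formula for $f$

*Balanced vectors.* A shortest vector $r$ of $x+\Lambda$ is balanced, since $r_i-r_j>1$ would make $r-e_i+e_j$ shorter. Conversely, let $r\in H$ be balanced, with all entries within $1/2$ of a number $c$. For $v\in\Lambda$,

$$2\,r\cdot v=2(r-c\mathbf 1)\cdot v\le\sum_i|v_i|\le\|v\|^2,$$

so $r$ is shortest in $r+\Lambda$.

Now let $r\in x+\Lambda$ be balanced. A nonzero $v\in\Lambda$ has an entry at least $1$, so $\max_i(r_i+v_i)\ge\min_ir_i+1\ge\max_ir_i$. Hence $\theta(x)=\max_ir_i$. This number lies in $[0,1)$ because $r$ is balanced and has sum zero.

*Distances to the two layers.* Choose $j$ with $r_j=\theta(x)$. The vector $r'=r-e_j+\mathbf 1/n$ is balanced and lies in $x-(e_1-\mathbf 1/n)+\Lambda$, so it is shortest in that coset. Its squared length is $\|r\|^2-2\theta(x)+1-1/n$. For $y=(t,x)$ we get

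$$\operatorname{dist}(y,\Lambda)^2-\operatorname{dist}(y,b_1+\Lambda)^2=t^2+\|r\|^2-(t-\eta)^2-\|r'\|^2=2\big(\eta t+\theta(x)-1\big).$$

This vanishes exactly at the height (2), which is a $\Lambda$-periodic function of $x$.

*Only corners matter.* Let $y=\sum_j\lambda_jb_j$ with all $\lambda_j\in(0,1)$. Let $z=\sum_jz_jb_j$ be a closest point to $y$ in one of the two layers, so that $z_1\in\{0,1\}$. The $H$-component of $y-z$ is balanced. Adding $(\lambda_1-z_1)\mathbf 1/n$ to it gives a balanced vector with sum $\lambda_1-z_1\in(-1,1)$ and with $j$-th entry $z_j-\lambda_j$ for $j\ge2$.

If some entry exceeded $1$ in absolute value, all entries would have the same sign, and the sum would exceed $1$ in absolute value too. Thus $|z_j-\lambda_j|\le1$, and $z$ is a corner of $\mathcal P$. By continuity, every point of $\mathcal P$ has a corner among its closest points in each layer. Closest points within a layer do not depend on the height of $y$, so the same holds whenever $y$ projects into $\mathcal D_1$. This proves (2). ∎

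### B.2 Proof of Proposition 2: a deep network for $f$

By (2), it suffices to compute $\theta$.

On a compact domain a neuron can carry a value unchanged: add a large bias, and subtract it in the next layer. We may therefore treat a network of width $w$ as a machine with $w$ registers, on which affine operations are free. If $\ell$ is an affine function of the other registers, one layer can overwrite a register $a$ by $\max(a,\ell)=\ell+\sigma(a-\ell)$, or likewise by $\min(a,\ell)$. With one spare register, it can overwrite $a$ by $|a|=\sigma(a)+\sigma(-a)$.

*Step 1: two triangle waves per coordinate.* Let $T(t)=\operatorname{dist}(t,\mathbb Z)$. For $1\le k\le d$, put

$$c_k=T(p_k),\qquad s_k=2T(p_k+\tfrac14)-\tfrac12 .$$

In the notation of (1), $p_k=\sum_{j>k}u_j$. Both arguments of $T$ therefore lie in $[0,2^K]$, where $K=M+\lceil\log_2n\rceil$. The folds $t\mapsto|t-2^i|$, for $i=K-1,\dots,0$, preserve $T$ and bring $t$ into $[0,1]$. There $T(t)=\frac12-|t-\frac12|$. With $2d$ registers and $d$ spare ones, we compute all the $c_k$ and then all the $s_k$ in $2(K+1)$ layers.

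If $p_k\in[0,\frac12]$, then $(c_k,s_k)=(p_k,T(2p_k))$. If $p_k\in[-\frac12,0]$, then $(c_k,s_k)=(-p_k,-T(2p_k))$. By periodicity, for every $p_k$,

$$\operatorname{dist}(\varepsilon c_k,\ p_k+\mathbb Z)=\sigma(-\varepsilon s_k)\qquad(\varepsilon=\pm1).\tag{4}$$

*Step 2: a trellis.* In terms of the partial sums $q_k$ of $r$, the definition of $\theta$ reads

$$\theta(x)=\min\Big\{\max_{1\le k\le n}(q_k-q_{k-1})\ :\ q_0=q_n=0,\ \ q_k\in p_k+\mathbb Z\ \ (1\le k\le d)\Big\}.\tag{5}$$

A balanced minimizer $r$ satisfies $|q_k-q_{k-1}|\le1$ and

$$|q_k|=\frac1n\Big|\sum_{i\le k<j}(r_i-r_j)\Big|\le\rho_k,\qquad\text{where }\rho_k=\frac{k(n-k)}n .$$

Define a trellis with columns $0,\dots,n$ as follows.

- For $1\le k\le d$, column $k$ has a node $(m,\varepsilon)$ for each integer $m$ with $|m|\le\rho_k+\frac12$ and each sign $\varepsilon$. Its *position* is $m+\varepsilon c_k$, and its *penalty* is $\sigma(-\varepsilon s_k)$.
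- Columns $0$ and $n$ have one node each, with $m$, position and penalty all zero.
- Nodes in consecutive columns are joined when their values of $m$ differ by at most $2$. The *cost* of an edge is the later position minus the earlier one, plus both penalties.

We claim that

$$\theta(x)=\min_{\text{paths from column }0\text{ to column }n}\ \ \max_{\text{edges of the path}}\ \text{cost}.\tag{6}$$

Given a path, move each position to a nearest point of $p_k+\mathbb Z$. By (4), it moves by exactly its penalty. This gives a sequence allowed in (5) whose increments are at most the edge costs. Conversely, round the partial sums $q_k$ of a balanced minimizer to nearest integers $m$. This gives a path with positions $q_k$ and zero penalties, which proves (6).

*Step 3: evaluation.* Start with $V=0$ in column $0$, which is harmless since $\theta\ge0$. Run the Viterbi recursion

$$V(\nu)=\min_{\mu\to\nu}\ \max\big(V(\mu),\operatorname{cost}(\mu\to\nu)\big).$$

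Every later node has a predecessor, because $|\rho_k-\rho_{k-1}|<1$. There are $O(n^2)$ edges, and each takes $O(1)$ layers and $O(1)$ reusable registers.

Process each column in order of increasing $m$, and discard values that are no longer needed. During column $k$ we hold $2(n-k)+O(1)$ waves. We also hold two values of $V$ for each $m$, from column $k-1$ or column $k$, with an overlap for only $O(1)$ values of $m$. The number of registers is thus

$$2(n-k)+4\rho_k+O(1)=\frac{9n}4-\frac{(4k-n)^2}{4n}+O(1).$$

This is at most $3(n-1)$ once $n$ exceeds an absolute constant.

For the finitely many remaining $n\ge3$, evaluate (6) path by path. Each cost is a maximum of at most four affine functions of the waves. One register for the running maximum and one for the running minimum therefore suffice. This takes width $2d+2\le3d$ and $O(1)$ layers. In both cases the total depth is $2M+O(n^2)$. ∎

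### B.3 Proof of Theorem 3

#### B.3.1 Proof of 1

We first use the unscaled basis. Let $x=\sum_{j\ge2}u_jb_j$ be uniform on $Q_1$, so that $x_j=-u_j$ for $j\ge2$. For each fixed $\tau$, the $d$ fractional parts in (3) are independent and uniform on $[0,1]$. Hence $n\theta(x)$ has the same distribution function as $U_1+\dots+U_d$, which has mean $d/2$ and variance $d/12$. By (2),

$$f-\frac\eta2=\frac{d/2-n\theta}{n\eta},\qquad\text{so}\qquad\mathbb E\Big(f-\frac\eta2\Big)^2\le\frac1{12n}.\tag{7}$$

Modulo $\Lambda$, the box $Q_{1+1/n}$ covers almost every $x\in Q_1$ exactly $N(x)$ times, where $N(x)=2^{\#\{j\,:\,u_j\le1/n\}}$. We have $\mathbb EN^2=(1+3/n)^d\le e^3$. By (1) and the Cauchy–Schwarz inequality,

$$\int_{\mathcal D_1}\Big|f-\frac\eta2\Big|\le\sqrt n\ \mathbb E\Big[N\,\Big|f-\frac\eta2\Big|\Big]\le\sqrt{\frac{e^3}{12}}<1.3 .$$

This integral is an $n$-dimensional volume, so scaling the Gram matrix by $(n+1)^{-1/n}$ multiplies it by $(n+1)^{-1/2}$. ∎

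#### B.3.2 Proof of 2

*Regions of $g$.* We first show that, up to a null set, $H$ is a disjoint union of $R\le\alpha^d/2$ open convex regions on which $g$ is affine.

We use the classical fact that $w$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{j=0}^d\binom wj$ regions. For $w,d\ge2$, this sum is at most $w^d$. Indeed, every nonempty subset of $\{1,\dots,w\}$ of size at most $d$ is the set of entries of some $d$-tuple, and $\{1,2\}$ arises at least twice, which accounts for the empty set.

Each layer cuts each existing region by at most $w$ hyperplanes. For $w\ge2$ this gives $R\le w^{dL}\le2^{d(M-n)}\le\alpha^d/2$. For $w=1$, the function $g$ is an affine function clipped to an interval. Then $R\le3$, and $3\le\alpha^d/2$ because $M\ge n$.

*Midpoints.* The function $\theta$ vanishes on $\Lambda$. It is at least $1/2$ on $\frac12\Lambda\setminus\Lambda$, because a nonzero vector with entries in $\frac12\mathbb Z$ and sum zero has an entry at least $1/2$. It is also $1$-Lipschitz for the maximum norm. Let

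$$S=\{a\in H:\ |p_k(a)|\le\tfrac1{16}\text{ for }1\le k\le d\}.$$

Every $a\in S$ has $\|a\|_\infty\le1/8$, so

$$\theta\le\tfrac18\ \text{ on }a+\Lambda,\qquad\theta\ge\tfrac38\ \text{ on }a+(\tfrac12\Lambda\setminus\Lambda).\tag{8}$$

For almost every $a\in S$, the box $Q_\alpha$ contains $\alpha^d$ points of $a+\Lambda$, and each of them lies in a region of $g$. List these points lexicographically within each region. This gives at least $\alpha^d-R\ge\alpha^d/2$ consecutive pairs $x,x'$.

By convexity, the midpoint $\bar x$ of such a pair lies in $Q_\alpha$ and in the same region. It is strictly between $x$ and $x'$ in lexicographic order. Hence $\bar x\notin a+\Lambda$, and different pairs have different midpoints.

Write $E=|f-g|$. Since $g(\bar x)=\frac12(g(x)+g(x'))$, equations (2) and (8) give

$$E(\bar x)+\tfrac12E(x)+\tfrac12E(x')\ \ge\ \tfrac12\big(f(x)+f(x')\big)-f(\bar x)\ \ge\ \frac1{4\eta}.$$

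Each point of $a+\Lambda$ belongs to at most two pairs. Summing over the pairs, we obtain

$$\sum_{x\in(a+\frac12\Lambda)\cap Q_\alpha}E(x)\ \ge\ \frac{\alpha^d}{8\eta}.$$

*Integration.* The set $S$ has volume $\sqrt n\,8^{-d}$, and its translates by $\frac12\Lambda$ are disjoint. Integrating over $a\in S$ and using $\sqrt n\ge\eta$ gives

$$\int_{\mathcal D_\alpha}|f-g|\ \ge\ \sqrt n\,8^{-d}\,\frac{\alpha^d}{8\eta}\ \ge\ 2^{(n-1)M-3n}.$$

The second inequality in the theorem follows from $(n/8)^n\ge(3/8)^3>1/20$ for $n\ge3$. The assertion about deep networks follows from Proposition 2. ∎

### B.4 Proof of Corollary 4

Every horizontal section of $\mathcal P$ is a translate of $Q_1$. For $y=(t,x)$ uniform on $\mathcal P$, the height $t$ is therefore uniform on $[0,\eta]$, and $x$ is uniform modulo $\Lambda$ and independent of $t$. The decoder errs when $t$ lies between $\eta/2$ and $f(x)$. Since $0<f<\eta$, this has probability

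$$\frac1\eta\,\mathbb E\Big|f-\frac\eta2\Big|=\frac1{\operatorname{Vol}(\mathcal P)}\int_{Q_1}\Big|f-\frac\eta2\Big|.$$

The exact formula follows from (7) and $n\eta^2=n+1$. By the central limit theorem, $\mathbb E|U_1+\dots+U_d-d/2|\sim\sqrt{2/\pi}\,\sqrt{d/12}$. Here the first absolute moments converge because the normalized second moments are bounded. ∎

## Appendix C. Additional material: the case $n=2$

With one input variable, the number of regions can grow like $(w+1)^L$ rather than $w^L$ (Serra et al., 2018). The following example shows that the inapproximability assertion itself then fails.

Let $A=\sigma(t-1)$ and $B=\sigma(3-t)$. The function

$$Z(t)=\sigma(6-2A-B)+\sigma(A-B)-3$$

is computed with width $2$ and depth $2$. On $[0,5]$ its breakpoints are $1,2,3,4$, and its values at $0,1,\dots,5$ are $0,1,0,1,0,1$. Thus $Z(t)=\operatorname{dist}(t,2\mathbb Z)$ on this interval. The $k$-th iterate of $t\mapsto Z(5t)$ is then $\operatorname{dist}(5^kt,2\mathbb Z)$ on $[0,1]$.

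For $n=2$, we have $f(ub_2)=(1-T(u))/\eta$ on the domain $0\le u\le2^M+\frac12$. So width $w=2$ and depth $L=2k$ compute $f$ exactly whenever $5^k\ge2^{M+1}+1$. Take $M=2k+2$ with $k\ge10$. Then this inequality holds and $L\log_2w=M-n$, but the error is zero.
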